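# Linear-quadratic Mean-field Team and Control with Unobserved Common Noise: A Constant-factor Relation That Linear Strategies Can Miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the mean-field team (MT) with mean-field-type control (MC) when each agent sees its own state only, so that the common noise is unobserved. The model is time-invariant and linear-quadratic, with nondegenerate additive noises, positive definite weights and controllable agents. We prove that the optimal team cost per agent is within a constant factor of the MC value, uniformly in the population size $N\ge2$ and the horizon $T\ge1$. The proof uses a nonlinear strategy by which the agents communicate through the mean-field coupling. Linear strategies cannot always replace it. In a scalar example the optimal cost is of order $T$, while every affine profile, even a time-varying and heterogeneous one, has a cost exponential in $T$.

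## I. Introduction

The aim of this paper is to find what remains of the connection between the mean-field team (MT) and mean-field-type control (MC) when the agents cannot see the common noise. Huang, Qiu, Wang and Wu [1] showed that the mean-field strategy of MT is the optimal control of MC, and that on a fixed horizon the two costs differ by $O(N^{-1/2})$. They list four information structures and work with the one in which an agent observes the common noise and its own noise. We study the last on their list, in which an agent observes only its own state.

### A. LP system

In a large-population (LP) system, agents interact through the averages of their states and controls. Without common noise these averages are asymptotically deterministic and can be computed off-line. With an observed common noise they can be computed on-line. With an unobserved common noise neither is possible, because an agent cannot tell which part of its own motion is shared by the others.

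### B. MT and MC problems

In MT the agents minimize the sum of their costs. In MC a representative agent controls a state equation containing its own conditional mean. For linear-quadratic (LQ) models, see [2]–[4] for MT and [5], [6] for MC. The strategies obtained there are affine and come from Riccati equations. Teams that share the mean field are studied in [7], and mean-field control with a hidden common state in [8].

### C. Signalling problem

Under own-state information, an agent's control changes what the others observe. Witsenhausen [9] showed that nonlinear strategies can then beat affine ones. For two controllers the ratio of the costs can be arbitrarily large [10], [11].

Following an unstable process over a noisy link requires codes whose error probability decays exponentially with the delay [12], such as tree codes [13]. Linear schemes are known to fail in related problems without noiseless feedback [14].

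These coding results, and their network version [15], use senders that can be heard individually. An LP system has no such sender. One agent needs a control of size $N$ to be heard through the average, and this costs order $N$ per capita. The population has to transmit jointly, although its members may disagree on the message and the common noise can mislead them all at once.

### D. The analysis outline and comparison

We consider time-invariant systems with nondegenerate additive noises, positive definite weights and controllable agents. The contributions are as follows.

1. One own-state strategy with a shared random seed, independent of $N$ and $T$, keeps the agents together with bounded mean-square effort. This holds even when their average diverges exponentially (Theorem 1).
2. The optimal MT cost per agent is within a constant factor of the MC value for all $N\ge2$ and $T\ge1$ (Theorem 2). Neither stabilizability nor detectability of the average is assumed.
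3. Suppose the cost penalizes the part of the state-average that enters the dynamics. Then affine strategies achieve cost $O(T)$ if and only if the average is stabilizable, whether or not the cost asks for its stabilization (Theorem 3). In examples they lose a factor of at least $ce^{aT}/T$ or $c\log T$. Their loss is also unbounded over systems with a stable average, and over systems with a controllable average.

Several devices are borrowed: averaging by superposition [16], error repair on a hierarchy of scales [17], rare but expensive alarms [18], sinusoidal coupling [19], periodic simultaneous stabilization [20], and splicing of executions [21]. To our knowledge, the bound uniform in both $N$ and $T$, and the resulting separation for mean-field teams, are new.

Section II formulates the problems. Section III proves the relations and gives two examples. Section IV concludes.

***Notation.*** For a family $(z_i)$, put $z^{(N)}=\frac1N\sum_i z_i$ and $\tilde z_i=z_i-z^{(N)}$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $|\cdot|$ for the maximum norm, and $\|z\|_S^2=z^\top Sz$. The $L^p(\Omega)$, Hilbert–Schmidt and trace norms are $\|\cdot\|_p$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The processes $W_0,\dots,W_N$ are independent standard $n$-dimensional Brownian motions, and $\mathbb E_0$ is conditional expectation given $W_0$. Positive constants $c,C$ may change from line to line. They never depend on $N$, $T$, the time or the agent.

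## II. Problem formulation

For $N\ge2$, agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$, with
$$
dx_i=(Ax_i+\bar Ax^{(N)}+Bu_i+\bar Bu^{(N)})dt+\sigma dW_i+\sigma_0dW_0,\qquad x_i(0)=x_0. \tag{1}
$$
All coefficients are constant and $x_0$ is deterministic. The social cost per agent is
$$
\mathcal J(\mathbf u)=\frac1N\sum_{i=1}^N\mathbb E\int_0^T\Big(\|x_i-\Gamma x^{(N)}\|_Q^2+\|u_i\|_R^2\Big)dt .
$$
We use two classes of profiles.

**(i)** *Own-state profiles.* Each $u_i(t)$ is a measurable function of $t$ and $(x_i(s))_{s\le t}$. The closed-loop system must have a unique strong solution with square-integrable controls. This is the decentralized closed-loop information of [1].

**(ii)** *Affine own-state profiles.* Here
$$
u_i(t)=\alpha_i(t)+\int_0^t\mathcal K_i(t,s)\,dx_i(s), \tag{2}
$$
with deterministic square-integrable $\alpha_i$ and $\mathcal K_i$. This class contains time-varying state feedback, sampled feedback, Kalman filters and linear dynamic compensators. They may differ between agents and may depend on $N$ and $T$.

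**(MT)**: Minimize $\mathcal J$ over own-state profiles. The infimum is $V_N(T)$.

**(LMT)**: Minimize $\mathcal J$ over affine own-state profiles. The infimum is $V_N^{\rm lin}(T)$.

**(MC)**: Replace $x^{(N)},u^{(N)}$ by $\mathbb E_0x_i,\mathbb E_0u_i$ in the dynamics and cost of agent $i$. Minimize over square-integrable controls adapted to $(W_0,W_i)$. The value is $V^{\rm MC}(T)$.

The first assumption below is in force throughout. The second is used only for the lower bounds on (LMT).

**(A1)** $Q>0$, $R>0$, the matrices $\sigma,\sigma_0$ are invertible, and $(A,B)$ is controllable.

**(A2)** $\ker(I-\Gamma)\subset\ker\bar A$.

**Remark 1.** We may give the agents a shared random seed, independent of the noises. This does not change $V_N(T)$. Indeed, for fixed $N$ and $T$, some realization of the seed costs no more than the average.

## III. Relations among (MC), (MT) and (LMT)

### A. Existing results

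Put $\mathcal A=A+\bar A$, $\mathcal B=B+\bar B$ and $\widehat Q=(I-\Gamma)^\top Q(I-\Gamma)$. System (1) splits into
$$
\begin{aligned}
d\tilde x_i&=(A\tilde x_i+B\tilde u_i)dt+\sigma d\tilde W_i,\\
dx^{(N)}&=(\mathcal Ax^{(N)}+\mathcal Bu^{(N)})dt+\sigma dW^{(N)}+\sigma_0dW_0,
\end{aligned} \tag{3}
$$
and
$$
\mathcal J=\mathbb E\int_0^T\Big[\frac1N\sum_i\big(\|\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2\big)+\|x^{(N)}\|_{\widehat Q}^2+\|u^{(N)}\|_R^2\Big]dt. \tag{4}
$$
Let $P_1,P_2\ge0$ solve
$$
\begin{aligned}
\dot P_1+A^\top P_1+P_1A-P_1BR^{-1}B^\top P_1+Q&=0,&P_1(T)&=0,\\
\dot P_2+\mathcal A^\top P_2+P_2\mathcal A-P_2\mathcal BR^{-1}\mathcal B^\top P_2+\widehat Q&=0,&P_2(T)&=0.
\end{aligned}
$$
The usual completion of squares (see [1], [4]–[6]) gives
$$
V^{\rm MC}(T)=\|x_0\|^2_{P_2(0)}+\int_0^T\operatorname{tr}\big(\sigma^\top P_1\sigma+\sigma_0^\top P_2\sigma_0\big)dt.
$$
It also shows that the centralized team has value $V^{\rm MC}(T)+\frac1N\int_0^T\operatorname{tr}(\sigma^\top(P_2-P_1)\sigma)dt$. Hence
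$$
V_N(T)\ge(1-1/N)\,V^{\rm MC}(T). \tag{5}
$$

### B. Construction of the decentralized strategies

We seek a strategy that keeps $\tilde x_i$ and $u_i$ bounded in mean square. If $\bar A=0$ and $\bar B=0$, any stabilizing state feedback does this. Until Theorem 1, assume $(\bar A,\bar B)\ne0$.

#### 1) The coupling as a channel

**Lemma 1.** *There are constants $C$ and $\nu\ge0$ with the following property. For each $h\in(0,1]$ there are smooth functions $\varphi_h,\psi_h$ supported in $(0,h)$, with $\int\|\varphi_h\|^2\le Ch^{-\nu}$. Suppose that in a time slot of length $h$ every agent uses $u_i=s_i\varphi_h$, where the number $s_i$ is chosen at the start of the slot. Then:*

*(i) the states at the end of the slot are the same as under zero control;*

*(ii) agent $i$ can compute*
$$
Y_i=\int\psi_h^\top\big(dx_i-(Ax_i+Bu_i)dt\big)=s^{(N)}+\eta_i,
$$
*where $\eta_i$ is centered Gaussian, has variance at most $1$, and depends only on the Brownian increments in the slot.*

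*Proof.* The function $H(z)=\bar A(zI-\mathcal A)^{-1}\mathcal B+\bar B$ is not identically zero. Otherwise $\bar B=0$ and $\bar A\mathcal A^kB=0$ for all $k$. Induction would give $\mathcal A^kB=A^kB$, and controllability would give $\bar A=0$.

Choose vectors $e,e'$ with $e'^\top He\not\equiv0$. Let $\chi_1,\chi_2$ be the characteristic polynomials of $A,\mathcal A$. Then $P=\chi_1\chi_2^2\,e'^\top He$ is a polynomial of degree $d\ge1$. Fix a nonzero $\rho\in C_c^\infty(0,1)$, put $\rho_h(t)=\rho(t/h)$ and $\partial=d/dt$, and define
$$
\varphi^0=\chi_1(\partial)\chi_2(\partial)\rho_h\,e,\qquad \psi^0=\chi_2(-\partial)P(\partial)\rho_h\,e'.
$$
Both $\chi_1(z)(zI-A)^{-1}$ and $\chi_2(z)(zI-\mathcal A)^{-1}$ are polynomial. The responses of the two systems in (3) to $\varphi^0$ are therefore combinations of derivatives of $\rho_h$. They vanish at the end of the slot, which gives (i).

Now integrate $\psi^0$ against
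$$
dx_i-(Ax_i+Bu_i)dt=(\bar Ax^{(N)}+\bar Bu^{(N)})dt+\sigma dW_i+\sigma_0dW_0.
$$
The free response of $x^{(N)}$ contributes zero, by integration by parts and the Cayley–Hamilton theorem. The control contributes $\gamma_hs^{(N)}$, where
$$
\gamma_h=\int(P(\partial)\rho_h)^2\ge ch^{1-2d}\ge c,
$$
because the derivatives of $\rho$ are linearly independent. The rest is a centered Gaussian functional of the increments in the slot, with standard deviation at most $\omega_h:=Ch^{-\nu'}$ for some $\nu'$. Take $\psi_h=\psi^0/\omega_h$ and $\varphi_h=\omega_h\varphi^0/\gamma_h$. ∎

We say that agent $i$ *sends* $s_i$. Sending $0$ costs nothing.

For an integer $t$, *round $t$* is the interval $[t,t+1]$. Its first two thirds are used for sending. In the last third agent $i$ applies $U(\cdot)c_i(t)$, where $c_i(t)\in\mathbb R^n$ is its *correction*. By controllability we can choose $U$ with $\int_{2/3}^1e^{A(1-s)}BU(s)ds=e^A$. Then (3) and Lemma 1 give
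$$
x_i(t+1)-x_j(t+1)=e^A\big(x_i(t)+c_i(t)-x_j(t)-c_j(t)\big)+w_i(t)-w_j(t), \tag{6}
$$
$$
x^{(N)}(t+1)=e^{\mathcal A}x^{(N)}(t)+Fc^{(N)}(t)+w_0(t). \tag{7}
$$
Here $F$ is a fixed matrix and $w_i(t)=\int_t^{t+1}e^{A(t+1-s)}\sigma dW_i$. The vectors $w_0(t)$ are i.i.d. centered Gaussian, with covariance bounded uniformly in $N$.

#### 2) The strategy

The agents transmit a cheap beacon in every round. An agent that has drifted away finds the others by searching its record of the beacon. If the population itself has scattered, the beacon fades and the agents run an expensive contraction. Both mechanisms operate on every dyadic time scale. All scales use the same beacon, which keeps the power bounded.

Let $\Lambda\ge2$ bound the operator norms of $e^A$ and $e^{\mathcal A}$ for $|\cdot|$. Put
$$
\delta=\tfrac1{100},\quad \kappa=2500,\quad p=4+4\nu,\quad L_k=2^k,\quad \tau_k=\Lambda^{2L_k},\quad r_k=(3\kappa\Lambda)^{32L_k}.
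$$
An integer $K$, and then a number $\Delta\ge1$, will be chosen below. Let $k_0$ be the least nonnegative integer such that
$$
\Delta\big(1+2(\Lambda+2)L_k\Lambda^{L_k}\big)\le\tau_k\qquad\text{for all }k\ge k_0. \tag{8}
$$

The seed consists of independent variables: vectors $\theta(t)$ uniform on $[0,1)^n$, and fair signs $\xi_{t,l}(b)$ for $1\le l\le K$ and $b\in\mathbb Z^n$. The *bin* of agent $i$ is $b_i(t)=\lfloor x_i(t)/\Delta+\theta(t)\rfloor\in\mathbb Z^n$.

A time $t\ge1$ has *level* $k$ if it is an odd multiple of $L=L_k$. Its *block* is $I_t=\{t-L+1,\dots,t\}$. A path $\beta=(\beta_s)_{s\in I_t}$ in $\mathbb Z^n$ is *regular* if
$$
\sum_{s,s+1\in I_t}|\beta_{s+1}-e^{\mathcal A}\beta_s|\le(\Lambda+2)L.
$$
The *candidates* of agent $i$ are the regular paths that start within distance $r_k+2$ of $b_i(t-L+1)$. The *support* of a path is
$$
S(\beta)=\frac1{LN}\sum_{s\in I_t}\#\{j:b_j(s)=\beta_s\}.
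$$

No control is used in round $0$. A round $t\ge1$ of level $k$ has five steps. To *broadcast* a number means to send it in $KL$ slots and to average the outputs.

1. **Beacon.** The first third of the round is divided into $K$ equal slots. In slot $l$, agent $i$ sends $\xi_{t,l}(b_i(t))$ and records the output $Y_{i,t,l}$. It scores each candidate by
$$
\hat S_i(\beta)=\frac1{KL}\sum_{s\in I_t}\sum_{l=1}^K\xi_{s,l}(\beta_s)Y_{i,s,l}.
$$

2. **Poll.** Agent $i$ is *content* if its own path $b_i$ is regular and $\hat S_i(b_i)\ge0.8$. It broadcasts $0$ if content and $1$ otherwise. It obtains an estimate $\hat q_i$ of the fraction $q$ of agents that are not content. It is *active* if $\hat q_i>1/4$.

3. **Projection.** If $\hat q_i\le1/2$, agent $i$ takes a candidate $\beta$ of highest score, breaking ties by a fixed order. It lets $y_i$ be the coordinatewise projection of $x_i(t)$ onto the cube $\{y:|y-\Delta\beta_t|\le\tau_k\}$. Otherwise $y_i=x_i(t)$.

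4. **Contraction.** Each coordinate of $y_i$ is treated separately. Let $\lambda$ run in decreasing order through the numbers $3r_k(3/4)^j>1$, $j\ge0$. At each $\lambda$, active agents broadcast $\cos(y_i/\lambda)$ and $\sin(y_i/\lambda)$, and the others broadcast zeros. From its outputs $Y_i^{\rm c},Y_i^{\rm s}$ every agent forms
$$
g_i=Y_i^{\rm s}\cos(y_i/\lambda)-Y_i^{\rm c}\sin(y_i/\lambda).
$$
It replaces $y_i$ by $y_i+\lambda g_i$ if $|g_i|>4\delta$.

5. **Correction.** The correction $c_i(t)$ is $y_i-x_i(t)$, with each coordinate clipped to $[-\kappa r_k,\kappa r_k]$.

If $k<k_0$, Steps 2 and 3 are omitted, every agent is active, and Step 4 starts from $y_i=x_i(t)$. Steps 2 and 4 occupy the second third of the round, which is divided into a deterministic number of equal slots. This number is at most $CKL^2$.

#### 3) Analysis

Agent $i$ *fails at* a time $t$ of level $k$ if one of the following occurs:

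- the noise in one of its broadcast outputs in round $t$ exceeds $\delta$ in absolute value;
- $k\ge k_0$, and $|\hat S_i(\beta)-S(\beta)|>\delta$ for one of its candidates;
- $|w_i(s)|>\tau_k$ for some integer $s\in[t-L,t+L)$.

Let $\mathcal F_t$ be generated by the Brownian motions up to time $t$ and the seeds of the rounds before $t$. Failure at $t$ is $\mathcal F_{t+L}$-measurable.

**Lemma 2.** *There are $K$ and $C$, independent of $\Delta$, such that for every time $t$ of level $k$,*
$$
\mathbb P(i\text{ fails at }t\mid\mathcal F_{t-L_k})\le\varepsilon_k:=C\,(2^{L_k}r_k^2)^{-p}.
$$

*Proof.* There are at most $CL$ broadcasts. Each has noise larger than $\delta$ with probability at most $2e^{-KL\delta^2/2}$.

The number of regular paths with a given starting point is at most
$$
e^{(\Lambda+2)L}\Big(\sup_{z\in\mathbb R^n}\sum_{b\in\mathbb Z^n}e^{-|b-z|}\Big)^L.
$$
So there are at most $e^{CL}$ candidates, and they are determined before the first beacon slot of the block.

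Fix a candidate $\beta$. Given everything before slot $(s,l)$, the variable $\xi_{s,l}(\beta_s)Y_{i,s,l}$ has mean $N^{-1}\#\{j:b_j(s)=\beta_s\}$. It is the sum of a variable in $[-1,1]$ and an independent Gaussian of variance at most $1$. It is therefore conditionally sub-Gaussian with variance proxy $2$. Thus $|\hat S_i(\beta)-S(\beta)|>\delta$ has probability at most $2e^{-KL\delta^2/4}$.

A large $K$ gives the bound for the first two kinds of failure. The third has probability at most $CL\exp(-c\Lambda^{4L})$. ∎

The next two lemmas are deterministic. For a set $G$ of agents, write $D(t)=\max_{i,j\in G}|x_i(t)-x_j(t)|$. Call $G$ *large* if $\#G\ge(1-\delta)N$.

**Lemma 3.** *Let $t$ have level $k$. Suppose that $G$ is large, no member of $G$ fails at $t$, and $D(t),D(t-L_k+1)\le r_k$. Then for $i,j\in G$,*
$$
|c_i(t)|\le\kappa D(t),\qquad |x_i(t)+c_i(t)-x_j(t)-c_j(t)|\le3\kappa\tau_k.
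$$

*Proof.* First consider Step 3. Suppose that $i\in G$ projects. Then $q\le1/2+\delta$, so $G$ contains a content agent. Let $j$ be any such agent.

The path $b_j$ has support at least $0.8-\delta$. It is a candidate of $i$, because $D(t-L+1)\le r_k$. Hence the path $\beta$ chosen by $i$ has support at least $0.8-3\delta$. The two supports add up to more than $1$, so the paths meet at some time in the block. Both are regular, and therefore
$$
|\beta_t-b_j(t)|\le2(\Lambda+2)L\Lambda^L.
$$
By (8), the cube of agent $i$ contains $x_j(t)$.

It follows that $|y_i-x_i(t)|\le D(t)$ for every $i\in G$, whether it projects or not. So $(y_i)_{i\in G}$ has diameter $d\le3D(t)$. If all members of $G$ project, their cubes have a common point, and $d\le4\tau_k$.

Next consider Step 4 in one coordinate. For $i\in G$,
$$
\Big|g_i-\frac1N\sum_{j\in G,\ j\text{ active}}\sin\frac{y_j-y_i}{\lambda}\Big|\le3\delta. \tag{9}
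$$
While $\lambda\ge d/\delta$, this gives $|g_i|\le4\delta$, and no member of $G$ moves. Each later move is at most $2\lambda$. The total displacement is thus at most $8d/\delta=800d$, whichever agents are active. Consequently $|y_i-x_i(t)|\le2401D(t)$ at the end. The clipping has no effect, and the first assertion follows.

If $k\ge k_0$ and $q\le3/8$, all members of $G$ project. The final diameter is then at most $1601\cdot4\tau_k\le3\kappa\tau_k$.

Otherwise all members of $G$ are active. Suppose their diameter is at most $\lambda$, as it is for $\lambda=3r_k$. On their convex hull, the map
$$
y\mapsto y+\frac\lambda N\sum_{j\in G}\sin\frac{y_j-y}\lambda
$$
has derivative between $0$ and $1-(1-\delta)\cos1\le1/2$. By (9), the actual update differs from this map by at most $7\delta\lambda$. The new diameter is at most $(1/2+14\delta)\lambda\le3\lambda/4$. By induction, the final diameter is at most $1$. ∎

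Let $f_{i,k}(t)$ be the number of level-$k$ times within distance $11L_k$ of $t$ at which agent $i$ fails.

**Lemma 4.** *Fix $t$ and $k$. Suppose that $G$ is large and $f_{i,j}(t)=0$ for all $i\in G$ and $j\ge k$. Then $D(t)\le r_k$, and $|c_i(t)|\le\kappa r_k$ for $i\in G$.*

*Proof.* We show that for every $j\ge k$,
$$
D(s)\le r_j\qquad\text{for all integers }s\ge0\text{ in }[t-6L_j,t]. \tag{10}
$$
Only finitely many levels occur in $[1,t]$. By downward induction we may assume (10) for those of them that exceed $j$. Put $L=L_j$ and $a=3\kappa\Lambda$.

Let $t_0$ be the last time of level $j+1$ strictly before $t-6L$. Such times are $4L$ apart, so $t_0\ge t-10L$, and the block of $t_0$ lies in $[t-6L_{j+1},t]$. Lemma 3 applies at $t_0$, and (6) gives
$$
D(t_0+1)\le a\tau_{j+1}+2\tau_j.
$$
If there is no such time, then $t\le8L$. In that case take $t_0=0$; the same bound holds because $D(0)=0$.

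Let $t_0<s<t$, and suppose $D\le r_j$ on $[t_0+1,s]$. Let $j'$ be the level of $s$.

- If $j'<j$, clipping gives $|c_i(s)|\le\kappa\sqrt{r_j}$.
- If $j'=j$, the block of $s$ starts after $t_0$, because $t_0$ is a multiple of $2L$. Lemma 3 gives $|c_i(s)|\le\kappa D(s)$.
- If $j'>j$, the block of $s$ lies in $[t-6L_{j'},t]$. The induction hypothesis and Lemma 3 again give $|c_i(s)|\le\kappa D(s)$.

In every case, (6) yields
$$
D(s+1)\le aD(s)+a\sqrt{r_j}+2\tau_j.
$$
The initial value and each additive term are at most $2a\Lambda^{4L}\sqrt{r_j}$, and there are at most $10L$ terms. So $D(t_0+1)$ and each subsequent value up to $D(t)$ are at most
$$
10L\,a^{10L}\cdot2a\Lambda^{4L}\sqrt{r_j}\le a^{16L}\sqrt{r_j}=r_j.
$$
This proves (10). The bound on $c_i(t)$ follows from clipping if $t$ has level below $k$, and from (10) and Lemma 3 otherwise. ∎

Define
$$
\Phi_i(t)=\frac1N\sum_j|x_i(t)-x_j(t)|+|c_i(t)|+|c^{(N)}(t)|.
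$$

**Lemma 5.** *There are constants $C,C_*$, independent of $\Delta$, such that $\|\Phi_i(t)\|_p\le C$. Moreover, for any set $I$ of $L$ consecutive times,*
$$
\mathbb P\Big(\frac1L\sum_{s\in I}\Phi_i(s)>C_*\Big)\le CL^{-p/2}.
$$

*Proof.* Let $\bar f_j$ be the average of $f_{i,j}$ over the agents. For two agents $i,i'$, take the least $k$ such that
$$
\sum_{j\ge k}\big(f_{i,j}(t)+f_{i',j}(t)+\bar f_j(t)/\delta\big)<1.
$$
It exists almost surely by Lemma 2. The agents with $f_{\cdot,j}(t)=0$ for all $j\ge k$ form a large set containing $i$ and $i'$. Lemma 4 gives
$$
|x_i(t)-x_{i'}(t)|+|c_i(t)|\le(1+\kappa)r_k.
$$
If $k\ge1$, the corresponding sum starting from $k-1$ is at least $1$. Since $r_{j+1}=r_j^2$, averaging over the agents gives
$$
\Phi_i(t)\le C\Big(1+\sum_{j\ge0}r_j^2\big(f_{i,j}(t)+\bar f_j(t)\big)\Big). \tag{11}
$$
Each $f_{i,j}(t)$ is a sum of at most $12$ indicators, so $\|f_{i,j}(t)\|_p\le12\varepsilon_j^{1/p}$. The first claim follows because
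$$
\sum_jL_jr_j^2\varepsilon_j^{1/p}\le C\sum_jL_j2^{-L_j}<\infty. \tag{12}
$$

The sum $\sum_{s\in I}f_{i,j}(s)$ involves at most $13L$ times of level $j$, and counts each at most $23L_j$ times. Consecutive times of level $j$ are $2L_j$ apart. By Lemma 2, each failure indicator is a predictable term bounded by $\varepsilon_j$ plus a martingale difference of $L^p$ norm at most $2\varepsilon_j^{1/p}$.

Burkholder's inequality $\|\sum_l d_l\|_p\le C_p(\sum_l\|d_l\|_p^2)^{1/2}$ for martingale differences gives
$$
\frac1L\sum_{s\in I}f_{i,j}(s)\le CL_j(\varepsilon_j+E_{i,j}),\qquad \|E_{i,j}\|_p\le C\varepsilon_j^{1/p}L^{-1/2}.
$$
Insert this in (11), and use (12) and Markov's inequality. ∎

**Theorem 1.** *Under (A1), there is an own-state strategy with a shared seed, the same for all agents and all $N\ge2$, such that for every integer $t\ge0$ and every $i$,*
$$
\mathbb E\int_t^{t+1}\big(\|x_i-x^{(N)}\|^2+\|u_i\|^2\big)ds\le C.
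$$

*Proof.* Use the strategy above, with $K$ from Lemma 2. The control in each slot is determined by the agent's earlier observations, so the closed-loop system is well posed. It remains to choose $\Delta$ so that the expensive steps are rarely paid for.

Let $t$ have level $k\ge k_0$. By (7),
$$
|x_i(s+1)-e^{\mathcal A}x_i(s)|\le\Phi_i(s+1)+C\Phi_i(s)+|w_0(s)|.
$$
Apply Lemma 5, and Burkholder's inequality to the i.i.d. variables $|w_0(s)|$. Outside an event of probability $CL^{-p/2}$, the sum of the left side over $s,s+1\in I_t$ is at most $C'(1+\|\sigma_0\|)L$. Here $C'$ does not depend on $\Delta$. Rounding adds at most $\Lambda+1$ to each increment of the bin path. Thus $b_i$ is then regular if $\Delta\ge C'(1+\|\sigma_0\|)$.

Let $a_s$ be the fraction of agents $j$ with $b_j(s)\ne b_i(s)$. Since $\theta(s)$ is uniform,
$$
\mathbb E[a_s\mid\mathcal F_s]\le n\Phi_i(s)/\Delta.
$$
Fix $\Delta=\max\{1,\ C'(1+\|\sigma_0\|),\ 20nC_*\}$. Lemma 5 and Azuma's inequality give
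$$
S(b_i)=1-\frac1L\sum_{s\in I_t}a_s\ge0.9
$$
outside an event of probability $CL^{-p/2}$.

Together with Lemma 2, this shows that agent $i$ is content outside such an event. Markov's inequality gives $\mathbb P(q>0.2)\le CL^{-p/2}$. Hence agent $i$ is active with probability at most $CL^{-p/2}$.

An agent that is content and inactive sends only zeros in Steps 2 and 4. Any other agent spends at most $CL^{2+2\nu}$ there, by Lemma 1. Since $p/2=2+2\nu$, the expected energy of these steps is bounded over $k\ge k_0$. For $k<k_0$ it is at most $CL_{k_0}^{2+2\nu}$.

The beacon has constant energy. Lemma 5 bounds the second moments of $c_i(t)$ and $\tilde x_i(t)$ at integer times. The first equation of (3) then bounds $\tilde x_i$ between integer times. ∎

**Remark 2.** When $(\bar A,\bar B)\neq0$, condition (8) gives $L_{k_0}\le C\log(2\Delta)$. The constant in Theorem 1 is therefore at most
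$$
C_0\big(\log(2+\|\sigma_0\|)\big)^{2+2\nu}.
$$
Here $C_0$ depends only on the dimensions, the constants of Lemma 1, and upper bounds on $A,B,\mathcal A,\mathcal B,\sigma,U$.

### C. Relations of the value functions

**Theorem 2.** *Under (A1), there is a constant $C$ such that for all $N\ge2$ and $T\ge1$,*
$$
(1-1/N)\,V^{\rm MC}(T)\le V_N(T)\le C\,V^{\rm MC}(T).
$$

*Proof.* The left inequality is (5).

Let $\pi$ be the quotient map by the unobservable subspace of $(I-\Gamma,\mathcal A)$. Let $(\mathcal A_o,\mathcal B_o)$ be the induced pair and $\mathcal R$ its reachable subspace. Let $\pi_u$ be $\pi$ followed by the quotient map by $\mathcal R$.

In (MC), the process $\pi_u\mathbb E_0x_i$ does not depend on the control. Put
$$
Z(T)=\mathbb E\int_0^T\|\pi_u\mathbb E_0x_i\|^2dt.
$$
We first show that
$$
T+Z(T)\le CV^{\rm MC}(T). \tag{13}
$$
The MC dynamics and cost split as in (3) and (4). Let $z=x_i-\mathbb E_0x_i$ and $v=u_i-\mathbb E_0u_i$. For a smooth bump $\rho$ supported in a unit interval,
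$$
\int\rho\,\sigma dW_i=-\int\big(\dot\rho z+\rho(Az+Bv)\big)dt.
$$
So each unit interval costs at least $c$, and $T\le CV^{\rm MC}(T)$. Observability of the quotient system gives, on each unit interval,
$$
\mathbb E\int\|\pi\mathbb E_0x_i\|^2dt\le C+C\,\mathbb E\int\big(\|(I-\Gamma)\mathbb E_0x_i\|^2+\|\mathbb E_0u_i\|^2\big)dt.
$$
Summing over intervals that cover $[0,T]$ proves (13).

Choose $\Theta_o$ so that $\mathcal A_o+\mathcal B_o\Theta_o$ is Hurwitz on $\mathcal R$. Put $\Theta=\Theta_o\pi$ and $u_i=\Theta x_i+v_i$. With $v_i$ as the control, (1) keeps its form, with $(A,\bar A)$ replaced by $(A+B\Theta,\bar A+\bar B\Theta)$. Controllability is preserved, so we may take $v_i$ from Theorem 1.

The uncontrolled process $\pi_ux^{(N)}$ has the same mean as $\pi_u\mathbb E_0x_i$. Its noise covariance is comparable, because $\sigma_0\sigma_0^\top+\sigma\sigma^\top/N\le C\sigma_0\sigma_0^\top$. The component of $\pi x^{(N)}$ in $\mathcal R$ solves a stable equation driven by $\pi_ux^{(N)}$, $v^{(N)}$ and noise. Therefore
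$$
\mathbb E\int_0^T\|\pi x^{(N)}\|^2dt\le C\big(T+Z(T)\big).
$$
Both $I-\Gamma$ and $\Theta$ factor through $\pi$. Thus (4), Theorem 1 and (13) give
$$
\mathcal J\le C\big(T+Z(T)\big)\le CV^{\rm MC}(T).
$$
Remark 1 removes the seed. ∎

We turn to (LMT). Fix an affine profile. Set $x_0=0$ and $\alpha_i=0$, and replace each $dW_j$ by $h_j\,dt$ with $h_j\in L^2(0,T;\mathbb R^n)$. Equations (1) and (2) become a linear Volterra equation with square-integrable kernel, which is uniquely solvable.

Each state or control then has a *response operator* acting on $(h_0,\dots,h_N)$. By Itô's isometry, its squared Hilbert–Schmidt norm is the integrated variance of the corresponding process. Let $M$ be the response of $x^{(N)}$ to $h_0$ alone.

**Lemma 6.** *Under (A1) and (A2), an affine profile of cost $\mathcal J$ satisfies*
$$
M=M_1+M_2,\qquad \|M_1\|_{\rm HS}^2+\|M_2\|_{\rm tr}\le C\mathcal J.
$$
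*The constant does not depend on $A$ or on the profile.*

*Proof.* Assumption (A2) gives $\|\bar Az\|\le C\|(I-\Gamma)z\|$. By (4), there is an agent $i$ with
$$
\mathbb E\int_0^T\big(\|\tilde x_i\|^2+\|u_i\|^2+\|\bar Ax^{(N)}\|^2+\|u^{(N)}\|^2\big)dt\le C\mathcal J. \tag{14}
$$
Let $\mathcal X$ be the response operator of $\tilde x_i$. Then $\|\mathcal X\|_{\rm HS}^2\le C\mathcal J$.

Let $(x_j,u_j)_j$ be the response to the input $(h,0,\dots,0)$. Form a second trajectory by keeping $(x_i,u_i)$ and replacing every other pair by zero. Each agent still obeys its own rule (2). Put
$$
g=\bar Ax^{(N)}+\bar Bu^{(N)},\qquad g'=(\bar Ax_i+\bar Bu_i)/N.
$$
The second trajectory is then the response to
$$
h_0'=0,\qquad \sigma h_i'=\sigma_0h+g-g',\qquad \sigma h_j'=-g'\quad(j\ne0,i).
$$
Write $h'=Z_1h+Z_2h$, where $Z_1h$ is the term $\sigma^{-1}\sigma_0h$ in position $i$. The operator norm of $Z_1$ is at most $C$. By (14), the operators $h\mapsto g$ and $h\mapsto Ng'$ have squared Hilbert–Schmidt norms at most $C\mathcal J$. Hence $\|Z_2\|_{\rm HS}^2\le C\mathcal J$.

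In the second trajectory, agent $i$ deviates from the average by $(1-1/N)x_i$. Therefore
$$
Mh=x_i-\tilde x_i=\frac N{N-1}\mathcal X(Z_1+Z_2)h-\mathcal X(h,0,\dots,0).
$$
Take $M_2=\frac N{N-1}\mathcal XZ_2$ and $M_1=M-M_2$. The trace norm of a product is at most the product of the Hilbert–Schmidt norms, so the claim follows. ∎

**Theorem 3.** *Assume (A1) and (A2). Let $\ell\ne0$ satisfy $\ell^*\mathcal A=\mu\ell^*$, and put $a=\operatorname{Re}\mu$.*

*(i) If $\ell^*\mathcal B=0$ and $a>0$, then $V_N^{\rm lin}(T)\ge ce^{aT}$ for all $N\ge2$ and $T\ge2$.*

*(ii) If $\ell^*\mathcal B=0$ and $|a|\le1/2$, then for all $N\ge2$ and $T\ge2\pi$,*
$$
V_N^{\rm lin}(T)\ge cT\log\frac{|a|+1/2}{|a|+\pi/T}.
$$

*(iii) If $\ell^*\mathcal B\ne0$ and $a>0$, then*
$$
\liminf_{T\to\infty}\ \inf_{N\ge2}\frac{V_N^{\rm lin}(T)}T\ge\frac{2a\,\|\ell^*\sigma_0\|^2}{\ell^*\mathcal BR^{-1}\mathcal B^\top\ell}.
$$

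*Moreover, if $(\mathcal A,\mathcal B)$ is stabilizable, then $\sup_NV_N^{\rm lin}(T)=O(T)$. If it is not, then $\inf_NV_N^{\rm lin}(T)/T\to\infty$.*

*Proof.* Let $s_k(\cdot)$ denote singular values in decreasing order, and let $\omega(s)=\min(s,s^2)$. We have $\omega(s+s')\le4(s^2+s')$, and Ky Fan's inequality gives $s_{2k-1}(M)\le s_k(M_1)+s_k(M_2)$. By Lemma 6,
$$
\sum_k\omega(s_k(M))\le C\mathcal J. \tag{15}
$$

Suppose $\ell^*\mathcal B=0$, and complexify. By (3),
$$
\ell^*Mh=\mathcal V(\ell^*\sigma_0h),\qquad (\mathcal Vf)(t)=\int_0^te^{\mu(t-s)}f(s)\,ds.
$$
Since $\sigma_0$ is invertible, $s_k(M)\ge c\,s_k(\mathcal V)$.

If $a>0$, the input $f(s)=e^{\mu s}\mathbf 1_{[0,1]}(s)$ shows that $s_1(\mathcal V)\ge ce^{aT}$. With (15), this proves (i).

For (ii), let $z$ lie in the span of $e^{(\mu-a)t}\sin(j\pi t/T)$, $1\le j\le k$. Then $z=\mathcal V(\dot z-\mu z)$ and
$$
\|\dot z-\mu z\|_{L^2}\le(|a|+k\pi/T)\|z\|_{L^2}.
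$$
Hence $s_k(\mathcal V)\ge(|a|+k\pi/T)^{-1}$. This is at least $1$ for $k\le T/(2\pi)$. Sum over these $k$ in (15) and compare with an integral.

For (iii), it suffices to consider profiles with $\mathcal J=O(T)$. Lemma 6 then gives $\|M\|_{\rm HS}=O(T)$. Let $M(t,s)$ and $\Upsilon(t,s)$ be the kernels of the responses of $x^{(N)}$ and $u^{(N)}$ to $h_0$. By (3), for almost every $s<t$,
$$
\ell^*\sigma_0=e^{-\mu(t-s)}\ell^*M(t,s)-\int_s^te^{-\mu(t'-s)}\ell^*\mathcal B\,\Upsilon(t',s)\,dt'.
$$
Apply the Cauchy–Schwarz inequality to the integral. Then take $L^2$ norms over $(t,s)\in[T-1,T]\times[0,T-\sqrt T]$. Since $\iint\|R^{1/2}\Upsilon\|^2\le\mathcal J$,
$$
\|\ell^*\sigma_0\|\sqrt{T-\sqrt T}\le O(T)\,e^{-a(\sqrt T-1)}+\Big(\frac{\ell^*\mathcal BR^{-1}\mathcal B^\top\ell}{2a}\,\mathcal J\Big)^{1/2}.
$$
This proves (iii).

If $(\mathcal A,\mathcal B)$ is not stabilizable, the Hautus test supplies $\ell$ with $\ell^*\mathcal B=0$ and $a\ge0$. Then (i) or (ii) applies.

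If it is stabilizable, alternate two sampled linear controls on unit intervals, as in [20]. The first steers every state of $(A,B)$ to zero. The second steers the reachable subspace of $(\mathcal A,\mathcal B)$ to zero. The period map of the deviations in (3) is zero. The period map of the average vanishes on the reachable subspace and induces the stable map $e^{2\mathcal A}$ on the quotient. All second moments are therefore bounded uniformly in $N$ and time. ∎

### D. Two examples

**Example 1 (relative actions).** Let $n=m=1$ and
$$
dx_i=(ax_i+u_i-u^{(N)})dt+dW_i+dW_0,
$$
with running cost $(x_i-x^{(N)})^2+u_i^2$. The controls redistribute the state without changing its average. Assumptions (A1) and (A2) hold, and $V^{\rm MC}(T)/T\to a+\sqrt{a^2+1}$.

In Lemma 1 we have $P(z)=-(z-a)^3$, so the constants of that lemma are uniform for $|a|\le1$. By Remark 2,
$$
V_N(T)\le CT\qquad(N\ge2,\ T\ge1,\ |a|\le1),
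$$
with an absolute constant. For every $N\ge2$, Theorem 3 gives
$$
\begin{cases}
V_N^{\rm lin}(T)\ge c_ae^{aT},&a>0,\ T\ge2,\\
V_N^{\rm lin}(T)\ge cT\log(T/2\pi),&a=0,\ T\ge2\pi,\\
\liminf_{T\to\infty}V_N^{\rm lin}(T)/T\ge c\log\frac1{2|a|},&-\frac12<a<0,
\end{cases}
$$
where $c$ is absolute. For $0\le a\le1$, the optimal cost per unit time is bounded and the best affine one diverges. The last line shows that their ratio is unbounded even among open-loop stable systems.

**Remark 3.** State coupling alone produces the same effect. Take
$$
A=\begin{pmatrix}a&1\\0&0\end{pmatrix},\quad
\bar A=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad
B=\begin{pmatrix}0\\1\end{pmatrix},\quad
\bar B=0,\quad
\Gamma=\begin{pmatrix}1&0\\0&0\end{pmatrix},
$$
with $a>0$, identity weights and identity noise matrices. Then (A2) holds, and $Z(T)=0$ in the proof of Theorem 2. Thus $V_N(T)\le CT$, while $V_N^{\rm lin}(T)\ge ce^{aT}$.

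**Example 2 (a controllable average).** Let $n=m=2$, $\bar A=0$, and
$$
A=B=\bar B=\Gamma=Q=R=\sigma=I,\qquad \sigma_0=\operatorname{diag}(s,1),\quad s\ge2.
$$
The MC value does not depend on $s$. In Lemma 1, choose $e$ and $e'$ to be the second coordinate vector. The channel then does not depend on $s$ either. Remark 2 and Theorem 3(iii) give, for every $N\ge2$,
$$
\sup_{T\ge1}\frac{V_N(T)}T\le C(\log s)^{2+2\nu},\qquad
\liminf_{T\to\infty}\frac{V_N^{\rm lin}(T)}T\ge\frac{s^2}2,
$$
with $C$ and $\nu$ independent of $s$. Affine strategies must pay for cancelling the large common disturbance. The nonlinear strategy pays only for describing it.

## IV. Conclusion

For time-invariant LQ systems under (A1), the MC value determines the optimal team cost up to a constant factor, uniformly in the population size and the horizon, even though the agents see only their own states. Affine strategies do not have this property in general. Under (A2), a cost of order $T$ requires them to stabilize the population average, which the objective may not ask for.

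We have not identified the optimal strategy or the best constant in Theorem 2, and the constants in the construction are very large. The controlled diffusions and indefinite weights allowed in [1] are not treated here.

## References

[1] J. Huang, Z. Qiu, S. Wang and Z. Wu, "A unified relation analysis of linear-quadratic mean-field game, team and control," arXiv:2211.11195, 2022.

[2] M. Huang, P. E. Caines and R. P. Malhamé, "Social optima in mean field LQG control: Centralized and decentralized strategies," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] B.-C. Wang, H. Zhang and J.-F. Zhang, "Mean field linear quadratic control: Uniform stabilization and social optimality," arXiv:2002.12363.

[4] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468.

[5] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations," *SIAM J. Control Optim.*, vol. 51, 2013.

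[6] P. J. Graber, "Linear quadratic mean field type control and mean field games with common noise, with application to production of an exhaustible resource," *Appl. Math. Optim.*, vol. 74, 2016.

[7] S. Sanjari, N. Saldi and S. Yüksel, "Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean–Vlasov control of a representative agent," arXiv:2404.04957.

[8] E. Bayraktar and A. D. Kara, "Mean-field control with a common hidden state under decentralized observations," arXiv:2606.19639.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[10] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[11] S. Y. Park and A. Sahai, "It may be 'easier to approximate' decentralized infinite-horizon LQG problems," in *Proc. IEEE CDC*, 2012.

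[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] Y.-H. Kim, A. Lapidoth and T. Weissman, "The Gaussian channel with noisy feedback," in *Proc. IEEE ISIT*, 2007.

[15] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[16] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[17] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[18] A. J. Kramer, "Improving communication reliability by use of an intermittent feedback channel," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

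[19] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.

[20] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[21] M. J. Fischer, N. A. Lynch and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.
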